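# A Bisognano–Wichmann threshold for learning quantum Gibbs states locally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Anshu and Nguyen showed that a term of a lattice Hamiltonian can be learned from a bounded neighbourhood in its Gibbs state, at a cost set by the strongest coupling. Classically, only the couplings next to the term matter. We determine how far the quantum result can be pushed in this direction. Suppose that the known Pauli terms at distance $\ell$ from a marked qubit have dimensionless strength at most $\beta\ell^a$, and that the terms on that qubit are to be learned to error $\epsilon$. On lattices, $\tilde O(\epsilon^{-2})$ copies suffice for every $a<1$. For every $a>1$, there are $n$-qubit instances, already on a line, that need $\Omega(\sqrt n/\log n)$ copies at constant error; their interaction range and $\beta$ are constants depending on $a$. At $a=1$, the growth law of entanglement Hamiltonians, $\mathrm{poly}(1/\epsilon)$ copies suffice on lattices, and the exponent is necessarily unbounded as $\beta$ and the range grow together. On bounded-degree graphs with $a=1$ and large enough constant $\beta$, locality and degree, the worst-case cost is $2^{(1/\epsilon)^{\Theta(1)}}$. The lower bounds hold against all collective measurements on the whole system. The upper bounds use collective measurements and are not time-efficient. The main ingredient is an explicit family of different spin chains that, with suitable boundary terms, share one infinite-volume Gibbs state.

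## I. Introduction

Hamiltonian learning asks for the interactions of a many-body system, given copies of its thermal state. For uniformly bounded interactions on a lattice, the problem is now well understood. Building on [AAKS21, HKT22, BLMT24], Chen, Anshu and Nguyen [CAN25] proved that each term is determined by the marginal on a ball around it. Their protocol learns a term to error $\epsilon$ from $\tilde O(e^{\mathrm{poly}(\beta)}/\epsilon^2)$ copies at inverse temperature $\beta\ge1$, whatever the size of the system. Later work recast the argument [Ber26] and reduced the prefactor to $e^{O(\beta)}$ [Yan26].

Classical learning is local in a stronger sense. The conditional law of one spin does not involve distant couplings, so their strength has no effect on the cost of learning the terms at that spin. The quantum results instead pay for the strongest coupling present. This matters for one of the applications named in [CAN25], entanglement Hamiltonians. The Bisognano–Wichmann theorem [BW75] predicts that their couplings grow linearly with the distance from the entanglement cut, and tomography schemes are built on this form [KBE+21, DEFV22]. This leads to the following question.

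> *Can a term in a warm region be learned at a cost that ignores how cold the rest of the system is?*

To make the question precise, mark a qubit $o$. Let $\{P_\gamma\}$ be a known dictionary of Pauli strings of locality $q$ and interaction degree $d$, and let $|\gamma|\geq 1$ be the distance of $P_\gamma$ from $o$ (see Section II A). Given a known profile $0<\beta_1\le\beta_2\le\cdots$ of inverse temperatures, we receive copies of

$$\rho=\frac{e^{-H}}{\operatorname{Tr}e^{-H}},\qquad H=\sum_\gamma \beta_{|\gamma|}\,h_\gamma P_\gamma,\qquad h_\gamma\in[-1,1]. \tag{1.1}$$

The *local learning task* is to estimate every $h_\gamma$ acting on $o$ to error $\epsilon$, with probability at least $2/3$. A constant profile is the setting of [CAN25]. For classical Hamiltonians, $O(\epsilon^{-2})$ samples suffice for every profile (Remark V.1).

For quantum Hamiltonians the answer to the question is no.

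**Theorem I.1 (Lower bounds).** *Fix integers $D,k\ge1$. There are $q,d,\beta_*$, at most polynomial in $k$ for fixed $D$, such that the following holds for every fixed $\beta\ge\beta_*$ and the profile $\beta_\ell=\beta\ell^a$. The learner may measure all qubits of all copies jointly.*

*(A) If $a\ge1+1/k$, there is a constant $\epsilon_0>0$ such that, for all large $n$, some $D$-dimensional dictionary on at most $n$ qubits requires*
$$\Omega(\sqrt n/\log n)\quad\text{copies at error }\epsilon_0 .$$

*(B) If $a=1$, then for all small $\epsilon$, some $D$-dimensional dictionary requires*
$$\Omega\big(\epsilon^{-kD/2}/\log(1/\epsilon)\big)\quad\text{copies at error }\epsilon .$$

*(C) If $a=1$, then for all small $\epsilon$, some dictionary of locality $O(k)$ and degree $2^{O(k)}$, not restricted to a lattice, requires $2^{\Omega(\epsilon^{-k})}$ copies at error $\epsilon$.*

See Section IV for the proof. The next theorem shows that the exponent $a=1$ cannot be lowered. Put $\lambda=\lceil\ln(1/\epsilon)\rceil$ and define the *horizon* $R_\epsilon$ as the least $R$ such that

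$$\sum_{2\lambda<\ell\le R}\frac1{\beta_\ell}\ \ge\ 10d^3\lambda . \tag{1.2}$$

If there is no such $R$, or if $\max_\gamma|\gamma|$ is smaller, set $R_\epsilon=\max_\gamma|\gamma|$.

**Theorem I.2 (Learning within the horizon).** *Consider any dictionary and any profile. Let $R=R_\epsilon$, and let $V$ be the number of terms with $|\gamma|\le R$. For $\epsilon\le\epsilon_1$, the local learning task can be solved with*
$$O\!\left(\frac{V}{\epsilon^2}\,\log^2\frac{\beta_RV}{\epsilon}\right)\quad\text{copies,}$$
*by collective measurements on the supports of these terms. The implied constant and $\epsilon_1>0$ depend only on $q,d,\beta_1,\beta_2$.*

See Section V for the protocol, whose running time we do not control. For $\beta_\ell=\beta\ell^a$, the two theorems give the following picture.

| Growth and geometry | Copies sufficient | Copies necessary in the worst case |
|---|---|---|
| any profile, classical | $O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |
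| $0\le a<1$, lattices | $\tilde O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |
| $a=1$, lattices | $\tilde O(\epsilon^{-2-10Dd^3\beta})$ | $\tilde\Omega(\epsilon^{-kD/2})$ |
| $a=1$, graphs | $2^{\mathrm{poly}(1/\epsilon)}$ | $2^{\Omega(\epsilon^{-k})}$ |
| $a\ge1+1/k$, lattices | $\tilde O(n/\epsilon^2)$ | $\tilde\Omega(\sqrt n)$ at $\epsilon=\epsilon_0$ |

*Table I. The last three lower bounds need $q,d,\beta$ to be large enough in terms of $k$, as in Theorem I.1. The bound $\Omega(\epsilon^{-2})$ holds already for one spin.*

The results also apply within the model of [CAN25], to a system at uniform inverse temperature $\beta_{\max}$ whose couplings near $o$ are weak. The cold surroundings then cost a polynomial in $\beta_{\max}$. The general bounds give $e^{O(\beta_{\max})}$, and classically the cost does not depend on $\beta_{\max}$.

**Corollary I.1 (A warm spot in a cold lattice).** *Let $\beta_\ell=\min\{\beta\ell^2,\beta_{\max}\}$, with $\beta$ fixed and $\beta_{\max}$ large. On $D$-dimensional lattices, $\tilde O(\beta_{\max}^D/\epsilon^2)$ copies suffice. For $q,d,\beta$ as in Theorem I.1, $\tilde\Omega\big(\beta_{\max}^{Dk/(2k+2)}\big)$ copies can be necessary at constant error.*

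### A. The construction and key ideas

#### 1. One state with many Hamiltonians

Under the evolution generated by $H$, a signal needs time of order $\sum_{\ell\le R}1/\beta_\ell$ to travel a distance $R$. The identifiability equation of [CAN25] uses this evolution with an exponentially decaying kernel, so it probes times up to about $\log(1/\epsilon)$. This explains (1.2). When $a>1$, a signal can reach infinity in finite time. We show that identifiability itself can then fail.

**Theorem I.3 (Different chains with the same Gibbs state).** *For each $k\ge1$ there are Hamiltonians $H_b$, $b\in[0,1]$, on the qubits $0,1,2,\dots$, and one state $\sigma$, with the following properties.*

1. *$H_b$ has range $k+1$, and its coefficients near qubit $j$ are $O((j+1)^{1+1/k})$.*
2. *The coefficient of $X_0Z_1\cdots Z_kY_{k+1}$ in $H_b$ has modulus $\kappa b$, where $\kappa>0$ depends only on $k$.*
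3. *Restrict $H_b$ to the first $R$ qubits. One can append $O(\log^2R)$ qubits, with boundary terms of range $2k+1$ obeying the same growth bound, so that the Gibbs state agrees with $\sigma$ on the first $R$ qubits up to trace distance $O(1/R)$.*

The example comes from conformal field theory. The vacuum of a chiral fermion, restricted to an interval, is the Gibbs state of a local modular Hamiltonian [BW75, HL82, CH09]. Two nested intervals have different modular Hamiltonians, yet both give the same state on the smaller interval. Two obstacles separate this known fact from a lower bound for learning.

**Obstacle 1: the example lives in the continuum.** An ordinary discretization would spoil the equality of the two states at the warm end, where the difference is easy to measure. We instead expand the field in orthogonal polynomials for the weight $e^{-x^k}$. Both modular Hamiltonians are *exactly* banded in this basis, and their entries grow like $j^{1+1/k}$. Taking $k$ large brings the exponent arbitrarily close to one.

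**Obstacle 2: the learner can measure the boundary.** In a finite system, the appended qubits, which we call the bath, may reveal $b$. We therefore supply $m$ baths and add classical control spins that connect the chain to one of them at random, with the others switched off. Each bath is written in its own secret Pauli frame. With far fewer than $\sqrt m$ copies, no bath is likely to be active twice, and so each one looks maximally mixed.

#### 2. A variational protocol

The frequency cutoff in [CAN25] is chosen using a uniform bound on the couplings. We avoid the cutoff by a variational formula. The spectral measure of a local operator, integrated against a Fermi function, is the *minimum* of a family of expectation values. Every guess for $H$ gives an upper bound on this minimum, and a guess that is correct inside the horizon nearly attains it. The protocol only needs the value of the minimum, so it never has to identify the cold terms.

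### B. Prior work

The closest work is [CAN25]. It and its successors [Ber26, WYC26, Yan26] assume a uniform bound on the couplings, and give time-efficient algorithms under that assumption. The lower bound of [HKT22] comes from commuting Hamiltonians. The instance-dependent bounds in [DL26, Far26] also rest on directions in parameter space to which the state responds weakly, for example through thermal freezing. In Theorem I.1 the marginal near $o$ has all eigenvalues bounded below by a constant. The hardness comes from averaging over many unknown distant terms, and it is absent for classical Hamiltonians.

Several ingredients are borrowed. The continuum identity in Lemma III.2 is the Möbius covariance behind [HL82, CH09]. The chain with $k=1$ and $b=0$ is the familiar linearly graded hopping chain [Pes04, DEFV22]. That differentiation is banded for weights such as $e^{-x^k}$ is classical [Fre76]. Compressing a bath follows Wilson's logarithmic discretization [Wil75], and rigorous results of that kind appear in [BG17]. The hiding step combines the quantum one-time pad [AMTW00] with the birthday bound.

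The variational formula is due to Pusz and Woronowicz [PW75]; see also [Kos86]. Related modular inequalities were applied to Hamiltonian learning in [Art24, AFFS24]. We evaluate the minimum with the threshold test of [HLM17, BO21].

### C. Discussion and open problems

- **Fixed range.** Our examples need range $\Theta(1/(a-1))$ as $a\downarrow1$, and a large enough constant $\beta$. We do not know the threshold for nearest-neighbour qubit chains.
- **The exponent of the volume.** For $a>1$ the bounds are $\sqrt n$ and $n$, up to logarithms. Which is correct?
- **Actual entanglement Hamiltonians.** Theorem I.2 covers every finite-range Hamiltonian whose couplings grow at most linearly away from a cut through $o$. The instances in Theorem I.1(B) obey a linear bound, but we do not claim that they come from physical ground states. Such an origin might make learning easier.
- **Running time.** Is there a $\mathrm{poly}(1/\epsilon)$-time protocol on lattices at $a=1$?

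### Roadmap

Section II fixes notation. Section III constructs the chains and their baths. Section IV hides the baths and proves the lower bounds. Section V gives the protocol. The Lieb–Robinson estimate for growing couplings is in Appendix A.

## II. Preliminaries

### Notations

We write $f(x)=1/(1+e^x)$ for the Fermi function, $A_K(t)=e^{iKt}Ae^{-iKt}$ for Heisenberg evolution, and $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for the trace distance. For a matrix $K$ indexed from $0$, $K_{[R]}$ is its upper-left $R\times R$ corner. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors. Implied constants may depend on the parameters that a statement declares fixed.

### A. Hamiltonians with a temperature profile

A *dictionary* of locality $q$ and degree $d$ is a set of distinct non-identity Pauli strings $P_\gamma$. Each has weight at most $q$ and overlaps at most $d$ strings, itself included. We write $\gamma\sim\gamma'$ for overlap.

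The *level* $|\gamma|$ is the least $\ell$ for which there is a chain $\gamma_1\sim\cdots\sim\gamma_\ell=\gamma$ with $P_{\gamma_1}$ acting on $o$. We assume that all levels are finite, since any other terms only contribute a tensor factor. There are at most $d^\ell$ terms of level at most $\ell$. Let $S_\ell$ be the union of their supports. A term touching $S_\ell$ has level at most $\ell+1$. We call a Hamiltonian *admissible* if it has the form (1.1).

A dictionary is *$D$-dimensional* if its qubits lie on $\mathbb Z^D$, at most four per site, and each string has diameter at most $q$. It then has $O(\ell^D)$ terms of level at most $\ell$.

### B. Free fermions

On a line of qubits, let $c_j=Z_0\cdots Z_{j-1}|0\rangle\langle1|_j$. A Hermitian matrix $K$ defines the Hamiltonian $\widehat K=\sum_{ij}K_{ij}c_i^\dagger c_j$. For $i<j$, the operator $\zeta c_i^\dagger c_j+\mathrm{h.c.}$ has norm $|\zeta|$. It is a combination of four strings on the qubits $i,\dots,j$:

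- $XZ\cdots ZX$ and $YZ\cdots ZY$, with coefficients $\pm\frac12\operatorname{Re}\zeta$;
- $XZ\cdots ZY$ and $YZ\cdots ZX$, with coefficients $\pm\frac12\operatorname{Im}\zeta$.

For a matrix $0\le F\le I$, let $\sigma(F)$ be the number-conserving Gaussian state with $\langle c_j^\dagger c_i\rangle=F_{ij}$. By Wick's theorem, its nonzero normally ordered moments are the minors of $F$, up to ordering signs. The Gibbs state of $\widehat K$ is $\sigma(f(K))$, and the marginal of $\sigma(F)$ on the first $R$ qubits is $\sigma(F_{[R]})$. The following estimate is known; see [BMEL25].

**Lemma II.1 (Covariances control trace distance).** $d_{\rm tr}(\sigma(F),\sigma(F'))\le\|F-F'\|_1$.

*Proof.* On $R$ modes, $\sigma(F)$ is a polynomial in $F$. Differentiating the minors shows that its derivative in the last diagonal entry is $\sigma(F_{[R-1]})\otimes(|1\rangle\langle1|-|0\rangle\langle0|)$, which has trace norm $2$. A unitary change of modes gives the same value in the direction of any rank-one projector. Decompose $F'-F$ into eigenprojectors and integrate along the segment from $F$ to $F'$. ∎

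## III. One state with many Hamiltonians

Throughout Sections III and IV, fix $k\ge1$ and put $w=k+1$ and $r=2k+1$.

### A. Banded modular Hamiltonians

Let $u_j$ be the orthonormal polynomials for the weight $e^{-x^k}$ on $(0,\infty)$, with positive leading coefficients. Put $\psi_j=u_je^{-x^k/2}$. For $b\in[0,1]$, define

$$v_b(x)=2\pi x(1+bx),\qquad \mathcal K_b=-\mathrm i\Big(v_b\frac{d}{dx}+\frac{v_b'}2\Big),\qquad K^b_{ij}=\langle\psi_i,\mathcal K_b\psi_j\rangle .$$

**Lemma III.1 (Band structure).** *The matrix $K^b$ is Hermitian, has zero diagonal, and vanishes for $|i-j|>w$. Moreover $\mathcal K_b\psi_j=\sum_iK^b_{ij}\psi_i$, and for $i>j$,*
$$|K^b_{ij}|\le\pi(2i+1)\big(1+4b(2i+1)^{1/k}\big). \tag{3.1}$$
*Finally, $K^b_{w,0}=2\mathrm i\kappa b$, where $\kappa>0$ depends only on $k$.*

*Proof.* We have
$$\mathrm i\,\mathcal K_b\psi_j=\Big(v_bu_j'+\tfrac12v_b'u_j-\pi k(x^k+bx^{k+1})u_j\Big)e^{-x^k/2}. \tag{3.2}$$
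The bracket is a polynomial of degree at most $j+w$. This gives the expansion of $\mathcal K_b\psi_j$ and the vanishing for $i>j+w$. Since $v_b(0)=0$, integration by parts shows that $K^b$ is Hermitian. Its entries are purely imaginary, so its diagonal is zero.

Let $J$ be the tridiagonal matrix of multiplication by $x$, so that $(J^s)_{ij}=\int x^s\psi_i\psi_j$. The first two terms in the bracket equal $2\pi b(j+1)xu_j$ plus a polynomial of degree at most $j$. Hence, for $i>j$,
$$K^b_{ij}=\mathrm i\pi k\,(J^k+bJ^{k+1})_{ij}-2\pi\mathrm i\,b\,(j+1)J_{ij}. \tag{3.3}$$

From $0=\int(x\psi_j^2)'=1+2j-k(J^k)_{jj}$ we get $(J^k)_{jj}=(2j+1)/k$. Jensen's inequality then gives $J_{jj}\le(2j+1)^{1/k}$. By Cauchy–Schwarz, for all $l,l'\le i$,
$$|(J^k)_{ll'}|\le\frac{2i+1}k,\qquad |J_{ll'}|\le(2i+1)^{1/k}.$$
Also $(J^{k+1})_{ij}=\sum_{|l-j|\le1}(J^k)_{il}J_{lj}$, and every $l$ in this sum is at most $i$. Inserting these bounds in (3.3) proves (3.1).

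For $(i,j)=(w,0)$, only $J^{k+1}$ contributes to (3.3). So $\kappa=\frac{\pi k}2\prod_{j=0}^kJ_{j+1,j}>0$. ∎

**Remark III.1.** For $k=1$ the $u_j$ are Laguerre polynomials up to sign, and
$$K^b_{j+1,j}=\mathrm i\pi(j+1)\big(1+2b(j+1)\big),\qquad K^b_{j+2,j}=\mathrm i\pi b\,(j+1)(j+2).$$

### B. The covariance does not depend on $b$

Let $\mathcal P=-\mathrm i\,d/ds$ on $L^2(\mathbb R)$, with domain $H^1(\mathbb R)$.

**Lemma III.2 (A common covariance).** *For each $b\in[0,1]$ there are orthonormal $e^b_0,e^b_1,\ldots\in H^1(\mathbb R)$ with $\mathcal Pe^b_j=\sum_iK^b_{ij}e^b_i$, such that*
$$F_{ij}:=\langle e_i^b,f(\mathcal P)e_j^b\rangle$$
*is independent of $b$.*

*Proof.* The map $s(x)=\frac1{2\pi}\ln\frac x{1+bx}$ has derivative $1/v_b$. It sends $(0,\infty)$ onto $\mathbb R$ if $b=0$, and onto a half-line if $b>0$. Define $e_j(s(x))=\sqrt{v_b(x)}\,\psi_j(x)$, and set $e_j=0$ off the image. This change of variables is an isometry.

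When $b>0$, the function $e_j$ tends to zero at the finite endpoint of the image, which corresponds to $x\to\infty$. Also,
$$\frac d{ds}\big(\sqrt{v_b}\,\psi_j\big)=\sqrt{v_b}\,\big(v_b\psi_j'+\tfrac12v_b'\psi_j\big).$$
Hence $e_j\in H^1(\mathbb R)$, and the action of $\mathcal P$ follows from Lemma III.1.

Next, use
$$f(x)=\tfrac12-\tfrac12\tanh\tfrac x2,\qquad \tanh\frac x2=\int_{\mathbb R}\frac{\sin xt}{\sinh\pi t}\,dt. \tag{3.4}$$
Since $e^{\mathrm i\mathcal Pt}$ is translation by $t$,
$$\langle e_i,\tanh(\mathcal P/2)\,e_j\rangle=\frac1{2\mathrm i}\iint\frac{e_i(s)e_j(s')-e_i(s')e_j(s)}{\sinh\pi(s'-s)}\,ds\,ds' .$$
The integral converges absolutely: at fixed $t=s'-s$, the numerator has $L^1$ norm $O(\min\{|t|,1\})$. A direct computation gives
$$\sinh\pi\big(s(y)-s(x)\big)=\frac{y-x}{2\sqrt{xy(1+bx)(1+by)}}=\frac{\pi(y-x)}{\sqrt{v_b(x)v_b(y)}} .$$
Because $e_j\,ds=\psi_j\,dx/\sqrt{v_b}$, all factors of $v_b$ cancel:
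$$\langle e_i,\tanh(\mathcal P/2)\,e_j\rangle=\frac1{2\pi\mathrm i}\int_0^\infty\!\!\int_0^\infty\frac{\psi_i(x)\psi_j(y)-\psi_i(y)\psi_j(x)}{y-x}\,dx\,dy .$$
The right side does not involve $b$. ∎

We write $\sigma_R=\sigma(F_{[R]})$. These are the marginals of a single state $\sigma$ on the half-infinite chain.

### C. Replacing the continuum by a small bath

**Lemma III.3 (Finite baths).** *Let $R'\ge w$ and $M\ge1$ be integers, and let $\Lambda\ge2$ satisfy $\|K^b_{[R'+(M+1)w]}\|\le\Lambda/2$. Put $L=wM(1+2\lceil\log_2\Lambda\rceil)$. There is a Hermitian matrix $\tilde K$ of size $R'+L$ such that:*

1. *$\tilde K_{[R']}=K^b_{[R']}$;*
2. *$|\tilde K_{ij}|\le\Lambda$ for all $i,j$, and $\tilde K_{ij}=0$ for $|i-j|>r$;*
3. *the marginal of $\sigma(f(\tilde K))$ on the first $R'$ qubits is within trace distance $R'\Lambda^22^{-M}$ of $\sigma_{R'}$.*

*Proof.* Let $\mathcal W=\operatorname{span}(e^b_0,\dots,e^b_{R'-1})$. This space is finite-dimensional and lies in the domain of $\mathcal P$. So on $\mathcal W\oplus\mathcal W^\perp$,
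$$\mathcal P=\begin{pmatrix}K^b_{[R']}&B^\dagger\\B&E\end{pmatrix}$$
with $E$ self-adjoint. By the band structure, $Be^b_j=0$ for $j<R'-w$, so $B$ has rank at most $w$. Computing $E^MB$ only involves the corner in the hypothesis. Hence $\|B\|\le\Lambda/2$ and $\|E^MB\|\le(\Lambda/2)^{M+1}$, which implies
$$\|\mathbb 1_{|E|>\Lambda}\,B\|\le2^{-M-1}\Lambda. \tag{3.5}$$

**Step 1: compress the bath.** Cut $[-\Lambda,\Lambda]$ at the points $\pm1,\pm2,\pm4,\dots$. This gives at most $1+2\lceil\log_2\Lambda\rceil$ disjoint intervals $I$. Put $B_I=\mathbb 1_I(E)B$, and let $\mathcal E_I$ be the span of the ranges of $E^sB_I$ for $0\le s<M$. These spaces are mutually orthogonal, and their sum $\mathcal E$ has dimension at most $L$.

Let $\tilde E$ be the compression of $E$ to $\mathcal E$, and let $\tilde B=\sum_IB_I$. The operator $\tilde E$ preserves each $\mathcal E_I$, and its spectrum there lies in the closure of $I$. Also, $\tilde E^sB_I=E^sB_I$ for $s<M$. Define $\tilde K$ by replacing $B,E$ with $\tilde B,\tilde E$ in the block form of $\mathcal P$.

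**Step 2: compare resolvents.** Let $z=\mathrm i\omega$ with $\omega$ real and $|\omega|\ge\pi$, and let $x_I$ be the midpoint of $I$. On $I$ we have $|x-x_I|\le\frac12|z-x_I|$. So the Taylor polynomial of degree $M-1$ of $1/(z-x)$ at $x_I$ has error at most $2^{-M}/|\omega|$ on $I$. This polynomial acts on $B_I$ in the same way whether it is evaluated at $E$ or at $\tilde E$. Summing over the orthogonal spectral subspaces gives
$$\big\|(z-E)^{-1}\tilde B-(z-\tilde E)^{-1}\tilde B\big\|\le2^{1-M}\|B\|/|\omega| .$$
Together with (3.5), this shows that $\Sigma=B^\dagger(z-E)^{-1}B$ and $\tilde\Sigma=\tilde B^\dagger(z-\tilde E)^{-1}\tilde B$ differ by at most $2^{-M}\Lambda^2/|\omega|$.

The $\mathcal W$-blocks of $(z-\mathcal P)^{-1}$ and $(z-\tilde K)^{-1}$ are $(z-K^b_{[R']}-\Sigma)^{-1}$ and $(z-K^b_{[R']}-\tilde\Sigma)^{-1}$. Each has norm at most $1/|\omega|$, so they differ by at most $2^{-M}\Lambda^2/|\omega|^3$. Now use
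$$f(x)=\frac12+\sum_{\omega\in\pi(2\mathbb Z+1)}\frac1{\mathrm i\omega-x}.$$
The symmetric partial sums are uniformly bounded on $\mathbb R$, so they converge strongly when applied to a self-adjoint operator. Since $\sum_\omega|\omega|^{-3}<1$, we obtain $\|f(\tilde K)_{[R']}-F_{[R']}\|\le2^{-M}\Lambda^2$. Lemma II.1 gives item 3.

**Step 3: make the bath a chain.** Let $\mathcal F_1=\operatorname{ran}\tilde B$ and $\mathcal F_{s+1}=\mathcal F_s+\tilde E\mathcal F_s$. The space $\mathcal F_1$ and each successive orthogonal difference have dimension at most $w$. The part of $\mathcal E$ orthogonal to all the $\mathcal F_s$ is decoupled, and we discard it. In a basis adapted to the $\mathcal F_s$, the operator $\tilde E$ is block tridiagonal. The coupling $\tilde B$ joins its first block to the last $w$ basis vectors of $\mathcal W$. So the bandwidth is at most $2w-1=r$, and all entries are at most $\Lambda$ in modulus. Pad with zero rows and columns to reach size $R'+L$. ∎

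We always apply the lemma with the following parameters.

**Condition III.1.** *Given a large integer $R$, a number $b\in(0,1]$ and an integer $1\le M\le2R$, set*
$$\Lambda=10^4w^2R\,(1+bR^{1/k}),\qquad L=wM(1+2\lceil\log_2\Lambda\rceil).$$

Lemma III.3 then applies to $K^{b'}$ for all $b'\in[0,b]$ and all $R\le R'\le2R$. Indeed, the relevant corner has size at most $4wR$ and at most $2w$ nonzero entries per row. By (3.1) and $(8w)^{1/k}\le16$, each entry is at most $512\pi wR(1+bR^{1/k})$ in modulus. Note that $\Lambda=O(R^2)$.

*Proof of Theorem I.3.* Take $H_b=\widehat{K^b}$. Items 1 and 2 follow from Lemma III.1. For item 3, use Condition III.1 with $b=1$ and $M=\lceil6\log_2R\rceil$, and apply Lemma III.3 with $R'=R$. ∎

## IV. Hiding the bath

### A. The routing Hamiltonian

**Condition IV.1.** *With the parameters of Condition III.1, let $\mathsf T$ be a rooted tree with $m$ leaves and at most $\Delta$ children per vertex, such that:*

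- *There is exactly one vertex at each depth $0,\dots,R-1$. These vertices form the* stem.
- *The path from the root to leaf $j$ has $R_j+L$ vertices, with $R\le R_j\le2R$. Its last $L$ vertices lie on no other such path. They form the $j$th* bath.
- *$|\mathsf T|\le e^R$ and $2R\Lambda^22^{-M}\le1/m$.*

Each vertex $y$ carries a data qubit, and $o$ is the data qubit of the root. Each vertex off the stem also carries a control qubit, whose computational-basis value is $z_y\in\{0,1\}$. On the stem we set $z_y=1$.

We define a random Hamiltonian for each hypothesis $b'\in\{0,b\}$. Let $\tilde K^{(j)}$ be the matrix that Lemma III.3 gives for $K^{b'}$ and $R'=R_j$. Place its fermion Hamiltonian on the data qubits of the $j$th path, ordered by depth. Conjugate it by a uniformly random Pauli string $Q_j$ on the data qubits of the $j$th bath. The $Q_j$ are independent, and they are drawn once and shared by all copies.

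For a vertex $y$ on this path, let $T_y$ be the sum of the on-site and hopping terms whose deeper endpoint is $y$. This does not depend on which path through $y$ is used. If $y$ lies in a bath, the path is unique. Otherwise $T_y$ is determined by $K^{b'}$ and is not affected by any $Q_j$. The operator $T_y$ acts on $y$ and its $r$ nearest ancestors, and
$$\|T_y\|\le\Lambda_1:=(r+1)\Lambda .$$

We next make all paths equally likely. For a Hermitian operator $W$ on the data qubits, let $\Phi(W)$ be the logarithm of the normalized trace of $e^{-W}$. Then
$$|\Phi(W+W')-\Phi(W)|\le\|W'\|,\qquad \Phi\text{ is additive over disjoint supports.} \tag{4.1}$$
Going down from the root, choose real numbers $\varphi_y$ so that $T'_y=T_y+\varphi_yI$ satisfies
$$\Phi\Big(\sum_{x\preceq y}T'_x\Big)=0\quad\text{for every }y, \tag{4.2}$$
where the sum is over $y$ and its ancestors. By (4.1), $|\varphi_y|\le\Lambda_1$, so $\|T'_y\|\le2\Lambda_1$.

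Call a non-leaf vertex $y$ *violated* if the control values of its children do not add up to $z_y$. Let $\nu(z)$ be the number of violated vertices. The Hamiltonian is

$$H^{(b')}=\sum_yz_yT'_y+U\,\nu(z),\qquad U=8r\Delta\Lambda_1+4\Delta R+1. \tag{4.3}$$

We drop its identity component. The dictionary contains, for each $y$:

- the data strings $I$, $Z_y$, and the hopping strings from one of the $r$ nearest ancestors to $y$, each with or without a $Z$ on the control of $y$;
- all products of $Z$'s on the controls of $y$ and its children.

The identity and repetitions are omitted. This dictionary depends on neither $b'$ nor the $Q_j$.

**Lemma IV.1 (Size of the coefficients).** *A string of level $\ell$ has coefficient in $H^{(b')}$ of modulus at most*
$$C\Delta k^4\,t\,(1+bt^{1/k}),\qquad t=\min\{(r+1)\ell,R\},$$
*where $C$ is an absolute constant. The level-one string $X_0Z_1\cdots Z_kY_{k+1}$ on the stem has coefficient of modulus $\kappa b'$.*

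*Proof.* The depths of the qubits in one string differ by at most $r$. So a string of level $\ell$ reaches depth at most $r\ell$. If it lies on the stem, Lemma III.1 gives both claims. Otherwise $t=R$. The string then occurs in at most three of the local summands of (4.3), each of norm at most $U=O(\Delta k^4R(1+bR^{1/k}))$. ∎

### B. The Gibbs state selects one path

The control strings with $\nu(z)=0$ are exactly the indicators $z^{(j)}$ of the $m$ root-to-leaf paths. Let $\rho^{(b')}$ be the Gibbs state of (4.3), and let $\rho_j$ be this state conditioned on $z=z^{(j)}$. In $\rho_j$, the data qubits of path $j$ are in the state $Q_j\,\sigma(f(\tilde K^{(j)}))\,Q_j$, and all other data qubits are maximally mixed. In particular, the only random variable on which $\rho_j$ depends is $Q_j$.

**Lemma IV.2 (Violations are rare).** *For every choice of the $Q_j$,*
$$d_{\rm tr}\Big(\rho^{(b')},\ \frac1m\sum_j\rho_j\Big)\le\frac1m .$$

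*Proof.* The Gibbs state is block diagonal in $z$. Up to a common factor, the string $z$ has weight $\exp[\Phi(\sum_yz_yT'_y)-U\nu(z)]$. By (4.2), each $z^{(j)}$ has weight one. It suffices to show that all other strings together have weight at most one.

Fix $z$ with $\nu(z)=\nu\ge1$, and call $y$ active if $z_y=1$. Call an active vertex a *head* if it is the root or if its parent is violated. Every other active vertex is the only active child of an active parent. So the active vertices split into descending paths, each starting at a head. There are at most $1+\Delta\nu\le2\Delta\nu$ of these segments.

For a set of vertices $s$, write $T'_s=\sum_{y\in s}T'_y$. Let $s$ be a segment, and let $s^\circ$ be $s$ with its first $r$ vertices removed. Let $\alpha$ be the set of proper ancestors of its head. Then $T'_{s^\circ}$ is supported on $s$, and $T'_\alpha$ is supported on $\alpha$. By (4.2), $\Phi(T'_\alpha)=\Phi(T'_\alpha+T'_s)=0$. Therefore, by (4.1),
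$$\Phi(T'_{s^\circ})=\Phi(T'_\alpha+T'_{s^\circ})\le2r\Lambda_1 .$$
The operators $T'_{s^\circ}$ for different segments have disjoint supports. Restoring the removed terms costs at most another $2r\Lambda_1$ per segment. Hence $\Phi(\sum_yz_yT'_y)\le8r\Delta\Lambda_1\nu$.

A segment is determined by its two endpoints. So at most $|\mathsf T|^{4\Delta\nu}\le e^{4\Delta R\nu}$ strings have $\nu$ violations. By the choice of $U$, their total weight is at most $e^{-\nu}$. Finally, $\sum_{\nu\ge1}e^{-\nu}<1$. ∎

**Lemma IV.3 (The hypotheses are hard to distinguish).** *For every $N\ge1$,*
$$d_{\rm tr}\Big(\mathbb E\,(\rho^{(0)})^{\otimes N},\ \mathbb E\,(\rho^{(b)})^{\otimes N}\Big)\le\frac{4N^2}m .$$

*Proof.* Fix $b'$. By Lemma IV.2, replacing $\rho^{(b')}$ by $\frac1m\sum_j\rho_j$ in all $N$ copies costs at most $N/m$. Next,
$$\mathbb E\Big(\frac1m\sum_j\rho_j\Big)^{\otimes N}=\frac1{m^N}\sum_{j_1,\dots,j_N}\mathbb E\,[\rho_{j_1}\otimes\cdots\otimes\rho_{j_N}].$$
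The expectation factorizes when the indices are distinct. This fails for at most a fraction $\binom N2/m$ of the tuples. So the state is within $\binom N2/m$ of $(\frac1m\sum_j\mathbb E\rho_j)^{\otimes N}$.

Averaging over $Q_j$ replaces the $j$th bath by a maximally mixed state, uncorrelated with everything else. By Lemma III.3 and Condition IV.1, $\mathbb E\rho_j$ is therefore within $1/m$ of
$$|z^{(j)}\rangle\langle z^{(j)}|\otimes\sigma_{R_j}\otimes(\text{maximally mixed state}).$$
This state does not depend on $b'$, and substituting it costs another $N/m$. Adding the errors under the two hypotheses gives $(N^2+3N)/m\le4N^2/m$. ∎

Suppose that both Hamiltonians are always admissible and that $\kappa b/\beta_1\ge3\epsilon$. A successful learner then decides whether $b'=0$ or $b'=b$ with probability at least $2/3$. The trace distance in Lemma IV.3 must be at least $1/3$, so
$$N\ge\sqrt{m/12}. \tag{4.4}$$

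### C. Proof of Theorem I.1

**The tree on a lattice.** Take $M=\lceil(D+6)\log_2R\rceil$, so that $L=O(\log^2R)$. Put $s=\lfloor R/D\rfloor$ and build the tree as follows.

1. Place the stem on the first axis of $\mathbb Z^D$, at coordinates $-R,\dots,-1$.
2. Attach the box $\{0,\dots,s-1\}^D$ at its origin. The parent of any other point of the box is obtained by lowering its last nonzero coordinate by one.
3. To each point $x$ of the box with $x_D$ divisible by $L$, attach a bath. Place it in a second layer, on the $L$ consecutive sites that start at $x$ and run in direction $D$.
4. Delete the box vertices that have no bath below them.

The bath at $x$ has $R_j=R+\|x\|_1+1\le2R$. We may take $\Delta=D+1$, and $s^D/L\le m\le R^D$. For large $R$ we have $|\mathsf T|\le4R^D$, and Condition IV.1 holds because $\Lambda=O(R^2)$.

Each site carries at most four qubits, and adjacent vertices are at lattice distance at most one. So the dictionary is $D$-dimensional, with $q=O(k)$ and $d=O(k^{D+1})$, on at most $8R^D$ qubits. The bound (4.4) becomes
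$$N=\Omega(R^{D/2}/\log R). \tag{4.5}$$
Set $\beta_*=2C(D+1)k^4(r+1)^2$, with $C$ from Lemma IV.1.

**Part (A).** Take $b=1$ and $R=\lfloor(n/8)^{1/D}\rfloor$. By Lemma IV.1, the coefficients at level $\ell$ are at most $\beta_*\ell^{1+1/k}$, so the Hamiltonians are admissible. Apply (4.5) with $\epsilon_0=\kappa/(3\beta)$.

**Part (B).** Take $R=\lfloor(\kappa/(3\beta\epsilon))^k\rfloor$ and $b=R^{-1/k}$. Then $bt^{1/k}\le1$ in Lemma IV.1, so the coefficients at level $\ell$ are at most $\beta_*\ell$. Also $\kappa b/\beta\ge3\epsilon$. Apply (4.5).

**Part (C).** Keep $R$ and $b$ as in (B), and take $M=2R$. Let the last vertex of the stem be the root of a complete binary tree of depth $R$, and attach a bath to each leaf of that tree. Then $\Delta=2$, $m=2^R$ and $R_j=2R$, and Condition IV.1 holds for large $R$. The dictionary has locality $O(k)$ and degree $2^{O(k)}$. Admissibility follows as in (B), and (4.4) gives $N\ge2^{R/2}/4$. ∎

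## V. The learning protocol

In this section, positive constants $c,C$ and implied constants depend only on $q,d,\beta_1,\beta_2$, except in Section V D. Let $A$ be an operator supported on $S_1$ with $\|A\|\le1$. For every admissible $K$,
$$\|[K,A]\|\le2d^2\beta_2. \tag{5.1}$$

Let $|x\rangle$ be an eigenbasis of $H$, with energies $E_x$ and Gibbs weights $p_x$. For a real function $g$, define
$$(B,A)_g=\sum_{x,y}p_y\,\overline{B_{xy}}\,A_{xy}\;g(E_x-E_y).$$
We use $g_0(\omega)=e^{-\omega^2}$ and $g_1(\omega)=\omega e^{-\omega^2}$. These satisfy
$$(B,A)_{g_1}=(B,[H,A])_{g_0}. \tag{5.2}$$
The protocol estimates both forms on the operators supported on $S_1$, and then solves (5.2) for $[H,A]$.

### A. Spectral averages as minima

For $u\in\mathbb R$, an operator $Y$ and an admissible $K$, put
$$\mathcal M_u(Y)=(A-Y)^\dagger(A-Y)+e^uYY^\dagger,\qquad Y^K_u=\frac A2+\int_0^\infty\frac{e^{-\mathrm iut}A_K(t)-e^{\mathrm iut}A_K(-t)}{2\mathrm i\sinh\pi t}\,dt .$$
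By (5.1), the numerator has norm at most $2t(|u|+2d^2\beta_2)$. Hence $\|Y_u^K\|\le C(1+|u|)$.

**Lemma V.1 (Variational formula, after [PW75]).** *For every $Y$,*
$$0\le\operatorname{Tr}[\rho\,\mathcal M_u(Y)]-(A,A)_{f(\cdot-u)}\le(1+e^u)\,\|Y-Y_u^H\|^2 .$$

*Proof.* Write $\omega=E_x-E_y$. Since $p_x=p_ye^{-\omega}$,
$$\operatorname{Tr}[\rho\,\mathcal M_u(Y)]=\sum_{x,y}p_y\big(|A_{xy}-Y_{xy}|^2+e^{u-\omega}|Y_{xy}|^2\big).$$
Each summand is minimized at $Y_{xy}=A_{xy}f(u-\omega)$, where it equals $p_y|A_{xy}|^2f(\omega-u)$. By (3.4), this minimizer is $Y^H_u$. Completing the square, the excess is $\operatorname{Tr}[\rho(W^\dagger W+e^uWW^\dagger)]$ with $W=Y-Y^H_u$. ∎

For $g\in\{g_0,g_1\}$, define the real function
$$\mu(u)=\frac{g(u-\mathrm i\pi)-g(u+\mathrm i\pi)}{2\pi\mathrm i},\qquad\text{so that}\quad|\mu(u)|\le C(1+|u|)e^{-u^2}.$$
Integrate $g(\zeta)/(1-e^{\omega-\zeta})$ around the strip $|\operatorname{Im}\zeta|\le\pi$. The only pole is at $\zeta=\omega$, so
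$$g(\omega)=\int_{\mathbb R}\mu(u)f(\omega-u)\,du .$$

Split $\mu=\mu_+-\mu_-$ into positive and negative parts, and define
$$I_\pm=\int\mu_\pm(u)\,(A,A)_{f(\cdot-u)}\,du,\qquad O_\pm^K=\int\mu_\pm(u)\,\mathcal M_u(Y^K_u)\,du .$$
Then $(A,A)_g=I_+-I_-$. The Gaussian decay of $\mu$ gives $0\le O^K_\pm\le C$, however large the distant couplings are.

Let $R=R_\epsilon$. Let $\mathcal N$ be the set of admissible Hamiltonians that only use terms of level at most $R$, and whose Pauli coefficients are multiples of $\epsilon/V$. Then
$$\log|\mathcal N|\le V\log(1+2\beta_RV/\epsilon).$$
For $K\in\mathcal N$, the observables $O^K_\pm$ are known to the learner and are supported on $S_R$.

**Lemma V.2 (The net nearly attains the minimum).** *For $\epsilon\le1/3$,*
$$0\le\min_{K\in\mathcal N}\operatorname{Tr}[\rho\,O^K_\pm]-I_\pm\le C\epsilon^2\log^2(1/\epsilon).$$

*Proof.* The lower bound follows from Lemma V.1. For the upper bound, obtain $K\in\mathcal N$ from $H$ by dropping the terms above level $R$ and rounding the others toward zero. The rounding changes the Hamiltonian by at most $\epsilon$ in norm. The quantity $\|A_H(t)-A_K(t)\|$ is at most:

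- $C|t|$ for $|t|\le\epsilon$, by (5.1);
- $2\epsilon(1+|t|)$ for $|t|\le\lambda/3$, by Lemma A.1 and Duhamel's formula;
- $2$ for all $t$.

Integrating against $1/\sinh\pi t$ and using $e^{-\pi\lambda/3}\le\epsilon$ gives $\|Y_u^K-Y^H_u\|\le C\epsilon\log(1/\epsilon)$ for all $u$. Apply Lemma V.1 and integrate over $u$. ∎

### B. The Gaussian form is faithful

**Lemma V.3 (Local faithfulness).** *The marginal of $\rho$ on $S_1$ is at least $c_0I$, where $c_0=2^{-dq}e^{-2d^2\beta_2}$. Moreover, $(A,A)_{g_0}\ge c\|A\|^2$ for every $A$ supported on $S_1$.*

*Proof.* Write $H=H'+W$, where $W$ collects the terms touching $S_1$. Then $\|W\|\le d^2\beta_2$. Let $\chi_i$ be an eigenbasis of $H'$ on the complement of $S_1$, with eigenvalues $E'_i$. For a unit vector $\xi$ on $S_1$, Jensen's inequality gives
$$\sum_i\langle\xi\otimes\chi_i|e^{-H}|\xi\otimes\chi_i\rangle\ge e^{-\|W\|}\sum_ie^{-E_i'} .$$
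On the other hand, $\operatorname{Tr}e^{-H}\le2^{|S_1|}e^{\|W\|}\sum_ie^{-E'_i}$, and $|S_1|\le dq$. This proves the first claim.

Now let $\|A\|=1$. The weights $p_y|A_{xy}|^2$ have total mass $\operatorname{Tr}[\rho A^\dagger A]\ge c_0$. Their second moment in $E_x-E_y$ is at most $\|[H,A]\|^2\le C$. Jensen's inequality gives $(A,A)_{g_0}\ge c_0e^{-C/c_0}$. ∎

### C. The algorithm

We use the following result as a black box.

**Lemma V.4 (Threshold decision [BO21, Section 1.1.1 and Appendix A], building on [HLM17]).** *Let $0\le O_1,\dots,O_s\le I$, let $\theta\in[0,1]$, and let $0<\eta,\delta<1/2$. Using $O(\log(s/\delta)/\eta^2)$ copies of $\rho$, one can output either "$\operatorname{Tr}[\rho O_i]>\theta-\eta$ for some $i$" or "$\operatorname{Tr}[\rho O_i]\le\theta$ for all $i$". The output is true with probability at least $1-\delta$.*

**Algorithm V.1 (Learning the terms at $o$).**

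1. For all Pauli strings $P,Q$ on $S_1$, all $A=(P+\mathrm i^jQ)/2$ with $0\le j\le3$, and both $g\in\{g_0,g_1\}$, estimate the two minima in Lemma V.2 to error $\eta$. To do so, apply Lemma V.4 to the observables $I-O^K_\pm/C$ and search over $\theta$ by bisection.
2. By polarization, form estimates of the matrices $G_{PQ}=(P,Q)_{g_0}$ and $G'_{PQ}=(P,Q)_{g_1}$.
3. For $A\in\{X_o,Z_o\}$, use these estimates to solve $\sum_QG_{PQ}\,\xi_Q=G'_{PA}$ for $\xi$. Read off the coefficients from $[H,A]\approx\sum_Q\xi_QQ$.

*Proof of Theorem I.2.*

**Precision guarantee.** By Lemma V.2, the entries of $G$ and $G'$ are estimated to within $C\eta'$, where $\eta'=\eta+\epsilon^2\log^2(1/\epsilon)$. For $A\in\{X_o,Z_o\}$, the commutator $[H,A]$ is supported on $S_1$. By (5.2), its Pauli coefficients solve the exact linear system. The system has bounded size and a bounded solution, and $G\ge cI$ by Lemma V.3. So for small $\eta'$, the computed solution has error at most $C\eta'$.

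Every $P_\gamma$ acting on $o$ anticommutes with some $A\in\{X_o,Z_o\}$. It then contributes $2\beta_1h_\gamma P_\gamma A$ to $[H,A]$, and different $\gamma$ give different Pauli strings. So $h_\gamma$ is recovered to within $C\eta'$. This is at most $\epsilon$ when $\eta=c\epsilon$ and $\epsilon\le\epsilon_1$.

**Sample complexity.** There are $O(\log(1/\epsilon))$ calls to Lemma V.4. Each uses fresh copies, with $s=|\mathcal N|$ and $\delta=c/\log(1/\epsilon)$. The total is $O(V\epsilon^{-2}\log^2(\beta_RV/\epsilon))$, and all calls succeed with probability at least $2/3$. ∎

**Remark V.1 (The classical case).** Suppose that all $P_\gamma$ are diagonal. Take a configuration of $S_1$ and the one obtained by flipping $o$. The logarithm of the ratio of their probabilities is $-2\beta_1\sum_{|\gamma|=1}h_\gamma P_\gamma$, evaluated at the first configuration. All these probabilities are at least $c_0$. So $O(\epsilon^{-2})$ samples determine this function, and hence its Fourier coefficients, for every profile.

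### D. Evaluating the horizon

For $\beta_\ell=\beta\ell^a$, the upper bounds in Table I follow from Theorem I.2.

- If $0\le a<1$, the sum in (1.2) is at least $(R-2\lambda)/(\beta R^a)$. So $R_\epsilon=O(\lambda^{1/(1-a)})$, and $V$ is polylogarithmic in $1/\epsilon$ on lattices.
- If $a=1$, the sum is at least $\beta^{-1}\ln\frac{R+1}{2\lambda+1}$. So $R_\epsilon=O(\lambda\,\epsilon^{-10d^3\beta})$. Use $V=O(R_\epsilon^D)$ on lattices and $V\le d^{R_\epsilon}$ on graphs.
- If $a>1$, use $R_\epsilon\le V\le dn$.

*Proof of Corollary I.1.* Here $R_\epsilon=O(\beta_{\max}\lambda)$, which gives the upper bound. For the lower bound, use the lattice instance of Section IV C with $b=1$. By Lemma IV.1, its coefficients at level $\ell$ are at most $\beta_*\min\{\ell^2,R^{1+1/k}\}$. Take $R=\lfloor(\beta_{\max}/\beta_*)^{k/(k+1)}\rfloor$ in (4.5). ∎

## Appendix A: Lieb–Robinson estimates for growing couplings

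**Lemma A.1 (The horizon contains the light cone).** *Let $H$ and $K$ be admissible, and suppose that they agree on all terms of level at most $R_\epsilon$. If $A$ is supported on $S_1$ and $\|A\|\le1$, then*
$$\|A_H(t)-A_K(t)\|\le2\epsilon\qquad\text{for }|t|\le\lambda/3 .$$

*Proof.* If $R_\epsilon$ is the largest level, then $H=K$. So assume that $R=R_\epsilon$ satisfies (1.2). By symmetry we may take $t\ge0$.

**One scale.** Let $B$ be supported on $S_\ell$ with $\|B\|\le1$. Let $K'$ consist of the terms of $K$ of level at most $2\ell$, and put $\bar\beta=\beta_{2\ell+1}$. The quantities $c_\gamma(t)=\|[B_{K'}(t),P_\gamma]\|\le2$ obey the standard Lieb–Robinson inequality [HK06]
$$c_\gamma(t)\le c_\gamma(0)+2\bar\beta\sum_{\gamma'\sim\gamma}\int_0^tc_{\gamma'}(t')\,dt' .$$
We have $c_\gamma(0)=0$ for $|\gamma|\ge\ell+2$. Induction on $j$ then gives $c_\gamma(t)\le2(2d\bar\beta t)^j/j!$ whenever $|\gamma|\ge\ell+1+j$.

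The operator $B_{K'}(t)$ is supported on $S_{2\ell}$. So the only terms of $K-K'$ that can fail to commute with it have level $2\ell+1$, and there are at most $d^{2\ell+1}$ of them. Duhamel's formula, with $j=\ell$, gives
$$\|B_K(t)-B_{K'}(t)\|\le d^{2\ell}\,\frac{(2d\bar\beta t)^{\ell+1}}{(\ell+1)!}\le\Big(\frac{2ed^3\bar\beta t}{\ell+1}\Big)^{\ell+1}\le e^{-\ell-1}\quad\text{for }t\le\tau_\ell:=\frac\ell{15d^3\beta_{2\ell+1}} .$$

**Chaining the scales.** Let $\ell_s=2^s\lambda$, and let $s_*$ be the largest index with $\ell_{s_*}\le R$. Since the profile is nondecreasing,
$$\tau_\ell\ge\frac1{30d^3}\sum_{2\ell<j\le4\ell}\frac1{\beta_j}.$$
The ranges $(2\ell_s,4\ell_s]$ for $0\le s<s_*$ cover $(2\lambda,R]$. So (1.2) gives $\sum_{s<s_*}\tau_{\ell_s}\ge\lambda/3$.

Write $t=\sum_{s<s_*}t_s$ with $0\le t_s\le\tau_{\ell_s}$. Evolve $A$ in stages, using in stage $s$ the terms of level at most $2\ell_s$ for time $t_s$. At the start of stage $s$ the operator is supported on $S_{\ell_s}$, so the one-scale bound applies. The final operator is within $\sum_se^{-\ell_s-1}\le e^{-\lambda}\le\epsilon$ of $A_K(t)$. It only involves terms of level at most $R$, so it is also within $\epsilon$ of $A_H(t)$. ∎
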